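# A Chaining Bound for Variance Exploding Diffusion Samplers under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance exploding (VE) diffusion models are commonly sampled with a first-order scheme for the reverse SDE or the probability flow ODE (PFODE). For data on a general compact set, direct Wasserstein analyses of these schemes have exponential constants. The best polynomial guarantees pass through total variation, and so charge every error the full diameter $R$ of the data. We show that an error made at a given noise level costs only the distance that the sampler has left to travel. If the support has metric entropy $H(r)$, then

$$K=O\Big(\frac1\epsilon\Big(\int_\epsilon^R\sqrt{H(r)/r}\,\mathrm dr\Big)^2\Big)$$

steps give $W_1$ error $O(\epsilon)$ to the data distribution itself. The constants are universal, and the bound covers the whole family from DDIM to DDPM. For intrinsic dimension $k$ the rate is $O(kR/K)$, with no logarithm and no ambient dimension. For entropy $r^{-\nu}$ with $\nu\ne1$, the complexity drops from $\epsilon^{-(1+\nu)}$ to $\epsilon^{-\max\{1,\nu\}}$, and this exponent is optimal for DDPM. For the stochastic samplers we also allow $L^2$ score errors.

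## 1 Introduction

A diffusion model adds Gaussian noise to data and generates samples by reversing this process. In a VE model the noise variance grows without bound. The reverse dynamics form a family indexed by $\eta\in[0,1]$, whose endpoints are the PFODE and the reverse SDE (Song et al., 2021b; Karras et al., 2022). Under the manifold hypothesis the data law $q_0$ lives on a compact set and may have no density, so the error is naturally measured in Wasserstein distance.

Our starting point is Theorem 2 of *The Convergence of Variance Exploding Diffusion Models under the Manifold Hypothesis* (Anonymous), cited below as [VE]. With an accurate score, it bounds the $W_1$ error for both $\eta=0$ and $\eta=1$. The bound has order one half in the step size and a factor $\exp(\Theta(R^2/\sigma^2))$, where $\sigma$ is the last noise level. It also has an early stopping term that grows with the ambient dimension $d$.

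Later work avoids the exponential by changing the metric. DDIM and DDPM have total variation (TV) error $\widetilde O(k/K)$ for a smoothed target of intrinsic dimension $k$ (Liang et al., 2025; Tang and Yan, 2025). Multiplying by $R$ gives a $W_1$ bound. However, $k$ must describe the support at the finest resolution. Even if it is replaced by the entropy $H(\epsilon)$ at the target accuracy, this route needs about $H(\epsilon)\cdot R/\epsilon$ steps. It multiplies the complexity of the finest scale by the length of the coarsest one. This leads to our question:

*Can each scale of the data be charged only for its own length, for the reverse SDE and the PFODE alike?*

We answer it affirmatively, assuming only compact support.

1. We bound the number of steps by an entropy integral, uniformly in $\eta\in[0,1]$ (Theorem 1).
2. For $\eta>0$, we show that the leading effect of $L^2$ score errors is also weighted by scale (Theorem 2).
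3. We prove lower bounds that hold for every noise schedule. They show that our exponents for polynomial entropy are optimal for DDPM (Theorem 3).

The table lists the number of steps needed for $W_1$ error $\epsilon$.

| Support | Through TV, up to logarithms | Theorem 1, up to constants |
|---|---|---|
| Intrinsic dimension $k$ | $kR/\epsilon$ | $kR/\epsilon$ |
| Within $r_0\gg\epsilon$ of such a set, in $\mathbb R^d$ | $dR/\epsilon$ | $(kR+dr_0)/\epsilon$ |
| $H(r)=(R/r)^\nu$, $\nu<1$ | $(R/\epsilon)^{1+\nu}$ | $R/\epsilon$ |
| $H(r)=(R/r)^\nu$, $\nu>1$ | $(R/\epsilon)^{1+\nu}$ | $(R/\epsilon)^\nu$ |

## 2 Related Work

**Analyses in Wasserstein distance.** De Bortoli (2022) introduced the tangent process analysis under the manifold hypothesis, and [VE] extends it to VE models and the PFODE. Beyler and Bach (2025) obtain first-order rates for bounded data. These arguments propagate errors with a worst-case Hessian bound, which produces the exponential factor.

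Oko et al. (2023) weight the *score* error at each noise level by the remaining displacement of the reverse SDE; see also Azangulov et al. (2024). Their idea is the closest precedent for ours. It rests on Girsanov's theorem, which does not apply to the PFODE and gives only order one half for the discretization error. Summing over scales with metric entropy goes back to Dudley (1967).

**Analyses in TV and KL.** Li et al. (2024) and Li and Yan (2025) prove $\widetilde O(d/K)$ rates in TV. From the latter we take the splitting of a stochastic step into a deterministic step followed by forward noising. Li and Yan (2024), Liang et al. (2025), Tang and Yan (2025) and Cai et al. (2026) obtain adaptation to intrinsic dimension through posterior concentration. Benton et al. (2024) and Wainwright (2026) control the KL error through the decrease of the denoising error, a device we also use. The one-step density identity behind Lemma 3 appears in Theorem 3 of arXiv:2612.43481, and we rederive the form we need. Our additions are a localization estimate for the discrete sampler and the local weak error bound that it yields (Lemmas 5 and 6).

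**Other samplers.** Chen et al. (2026a) obtain polylogarithmic dependence on the accuracy by rejection sampling, and our effective dimension is essentially theirs. Adaptive predictor–corrector methods reach a square-root dependence on dimension (Chen et al., 2026b; Wang and Zhang, 2026), matching the lower bound of Xun and Price (2026). Those are different algorithms, and we do not improve their query bounds. Like [VE], we study first-order samplers on a fixed grid.

## 3 The VE Process and Its Samplers

### 3.1 The Forward Process

The forward process of [VE] is $\mathrm dX_t=-\beta_tX_t\,\mathrm dt/\tau+\sqrt{2\beta_t}\,\mathrm dB_t$. After division by $\exp(-\int_0^t\beta_s\,\mathrm ds/\tau)$, its marginals are the laws $p_\sigma$ of

$$x=X+\sigma Z,\qquad X\sim q_0,\quad Z\sim\mathcal N(0,I).$$

The same holds without the drift. We therefore index time by $\sigma$, which covers every choice of $\tau$ and $\beta_t$ at once.

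Let $\pi_\sigma^x$ be the law of $X$ given $x$. The denoiser and its Jacobian are

$$D_\sigma(x)=\mathbb E[X\mid x]=x+\sigma^2\nabla\log p_\sigma(x),\qquad \Sigma_\sigma(x)=\nabla D_\sigma(x)=\sigma^{-2}\operatorname{Cov}(X\mid x).$$

**Assumption 1.** *$q_0$ is supported on a compact set $\mathcal M\subset\mathbb R^d$ of diameter at most $R$, and $0\in\mathcal M$.*

Fix a nonincreasing function $H:(0,R]\to[0,\infty)$ such that $\mathcal M$ can be partitioned into at most $e^{H(r)}$ Borel sets of diameter at most $r$. We take $H(R)=0$, and $H(r)\ge\log2$ for $r<R$. Every compact set has such an *entropy profile*, and our schedule uses no other information about the data. Formulas for $H$ below refer to $r<R$.

### 3.2 The Reverse Process

In the time $s=-\log\sigma$, the reverse family of [VE] is

$$\mathrm dx=(1+\eta^2)(D_\sigma(x)-x)\,\mathrm ds+\sqrt2\,\eta\sigma\,\mathrm dB_s.$$

Take a grid $\sigma_0>\dots>\sigma_K>0$, and set

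$$h_i=\log(\sigma_i/\sigma_{i+1}),\qquad b_i=e^{(1+\eta^2)h_i}-1,\qquad \tilde\sigma_i=\sigma_i/(1+b_i).$$

The exponential integrator starts from $x_0\sim\mathcal N(0,\sigma_0^2I)$ and runs

$$x_{i+1}=\frac{x_i+b_iD_{\sigma_i}(x_i)}{1+b_i}+\sqrt{\sigma_{i+1}^2-\tilde\sigma_i^2}\;\xi_i,\qquad \widehat X=D_{\sigma_K}(x_K),\tag{1}$$

with independent standard Gaussians $\xi_i$. We write $\widehat q$ for the law of $\widehat X$.

We freeze the denoiser within a step, whereas [VE] freezes the score. With our choice, $\eta=0$ is DDIM (Song et al., 2021a), which is also the Euler sampler of Karras et al. (2022). The case $\eta=1$ is DDPM (Ho et al., 2020).

**Notations.** $C$ and $c$ are positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. The denoising error is $m(\sigma)=\mathbb E|X-D_\sigma(x)|^2$.

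## 4 The Localization Radius and the Noise Schedule

Define the *localization radius* and the *effective dimension* by

$$\rho(\sigma)^2=\inf_{0<r\le R}\{r^2+\sigma^2H(r)\},\qquad \kappa(\sigma)=\rho(\sigma)^2/\sigma^2.$$

The function $\rho$ is nondecreasing and tends to $0$ with $\sigma$, while $\kappa$ is nonincreasing. Moreover

$$\min\{R^2,\sigma^2\log2\}\le\rho(\sigma)^2\le R^2.$$

In particular, $\kappa(\sigma)\ge\log2$ for $\sigma\le R$, and $\rho(\sigma)\ge R\sqrt{\log 2}$ for $\sigma\ge R$.

For $j\in\mathbb Z$ put $s_j=2^{-j}R$, $\rho_j=\rho(s_j)$ and $\kappa_j=\kappa(s_j)$. On $[s_{j+1},s_j]$, which we call *block $j$*, we have $\rho_j/2\le\rho\le\rho_j$ and $\kappa_j\le\kappa\le4\kappa_j$.

Fix $0<\epsilon\le R/5$, and let $J\ge1$ be the first index with $\rho_J\le4\epsilon$. Then $\rho_j>2\epsilon$ for all $j\le J$. Set

$$a_j=\sqrt{\rho_j\kappa_j},\qquad S=\sum_{j\le J}a_j,\qquad \kappa_*=\sum_{j\le J}\kappa_j,\qquad \bar\rho_j=\sum_{l=j}^J\rho_l.$$

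**The schedule.** Let $n=\lceil C_0S^2/\epsilon\rceil$ for a large universal constant $C_0$, and let $J_0=\lceil\log_2n\rceil$. The grid runs from $\sigma_0=s_{-J_0}$ to $\sigma_K=s_J$. Block $j$ is divided into

$$n_j=\lceil na_j/S+\sqrt n\,\rceil\tag{2}$$

steps of equal logarithmic length $\bar h_j=(\log2)/n_j$.

## 5 The Unified Convergence Guarantee

### 5.1 The Guarantee with an Accurate Score

**Theorem 1.** *Suppose Assumption 1 holds and $0<\epsilon\le R/5$. For every $\eta\in[0,1]$, the sampler (1) with the schedule (2) satisfies*

$$W_1(\widehat q,q_0)\le C\epsilon,\qquad K\le\frac C\epsilon\left(\int_\epsilon^R\sqrt{\frac{H(r)}r}\,\mathrm dr\right)^2.$$

The bound includes the initialization, discretization and early stopping errors.

**Corollary 1.** *For every $K\ge2$ and $\eta\in[0,1]$, a grid with at most $K$ steps achieves the following.*

*(1) If $H(r)=k\log(eR/r)$ with $k\ge1$, then $W_1(\widehat q,q_0)\le CkR/K$. One can always take $k=2d$.*

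*(2) If $\mathcal M$ lies within distance $r_0\le R/4$ of a set with the profile in (1), then $W_1(\widehat q,q_0)\le C(kR+dr_0)/K$.*

*(3) If $H(r)=(R/r)^\nu$, then*

$$W_1(\widehat q,q_0)\le C_\nu R\cdot\begin{cases}K^{-1},&0<\nu<1,\\ K^{-1}\log^2K,&\nu=1,\\ K^{-1/\nu},&\nu>1.\end{cases}$$

Part (2) describes a manifold with full-dimensional noise. The ambient dimension multiplies only the size of that noise. Part (3) covers smoothness classes of signals and images, at any discretization dimension.

### 5.2 The Guarantee with an Approximated Score

Now run (1) with estimates $\widehat D_i$ in place of $D_{\sigma_i}$.

**Assumption 2.** *Each $\widehat D_i$ takes values in the ball $B(0,R)$, and $\|\widehat D_i-D_{\sigma_i}\|_{L^2(p_{\sigma_i})}\le\sigma_i\epsilon_i$.*

Thus $\epsilon_i$ is the usual $L^2$ error in predicting the noise. The range condition can be enforced by projection, which does not increase the error.

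**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\eta\in(0,1]$. Increase each $n_j$ in (2) by $\lceil\kappa_j\kappa_*\rceil$. Define*

$$e_j^2=\eta^{-2}\sum_{i:\ \sigma_i>s_{j+1}}h_i\epsilon_i^2,\qquad e_*=e_{J-1}.$$

*Then the law $\widehat q$ of the output $\widehat D_K(x_K)$ satisfies*

$$W_1(\widehat q,q_0)\le C\Big(\epsilon+\sigma_K\epsilon_K+\min\Big\{Re_*,\ \sum_{j=0}^{J-1}\bar\rho_je_j+Re_*^2\Big\}\Big).$$

The refinement adds $O(\kappa_*^2+\log n)$ steps. For intrinsic dimension $k$ this is $O(k^2\log^4(kR/\epsilon))$, which is of lower order as $\epsilon\to0$.

The first term in the minimum is what a TV analysis gives. The second shows that score errors at fine scales are charged the diameter $R$ only at second order.

### 5.3 The Discussion on the Framework

The proof has three steps.

1. Block $j$ displaces a mass of order $\bar h_j\kappa_j$ (Lemma 3).
2. From block $j$ on, the denoised point moves by only $O(\bar\rho_j)$ (Lemma 5). The iterate itself moves by about $s_j\sqrt d$. We avoid this factor by measuring motion only along directions that join points of a net of $\mathcal M$.
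3. Small TV error and short displacement do not by themselves bound $W_1$ by their product, as a small translation of a long interval shows. A Gaussian integration by parts supplies the missing cancellation (Lemma 6).

Block $j$ therefore costs $O(\bar\rho_j\bar h_j\kappa_j)$ in $W_1$, and the schedule (2) balances these costs.

## 6 The Lower Bounds

**Theorem 3.** *Fix any grid with $K\ge2$ steps, and use the accurate score.*

*(1) Let $\eta=1$ and $r>0$. In some dimension there is a law $q_0$ on at most $e^{CK}$ points, including $0$, with support of diameter $\sqrt2\,r$, such that $W_1(\widehat q,q_0)\ge r/4$.*

*(2) For every $\eta\in[0,1]$ there is a law on $[-R/2,R/2]$ such that $W_1(\widehat q,q_0)\ge cR/(K\sqrt{\log K})$.*

In part (1), choose $\sqrt2\,r=R(CK)^{-1/\nu}$. The support then has profile $(R/\cdot)^\nu$. Together with Corollary 1, this shows that for $\nu>1$ the worst-case error of DDPM over this class, under the best grid, is $\Theta_\nu(RK^{-1/\nu})$.

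Part (2) is a truncated version of the familiar Gaussian calculation (compare Jiao et al., 2025), included for completeness. It shows that the exponent for $\nu\le1$ cannot be improved either.

## 7 Conclusion

The $W_1$ error of first-order VE samplers is controlled by an entropy integral of the support. The bound needs no smoothness, contains no ambient dimension, and is the same for the PFODE and the reverse SDE.

**Future Work.** Our lower bound for $\nu>1$ concerns DDPM only, and DDIM could be faster. We have not shown that $kR/K$ is tight jointly in $k$ and $K$. Theorem 2 excludes $\eta=0$, and we do not know whether its $\kappa_*^2$ extra steps are needed.

## References

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript under double-blind review. [VE]

I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint, 2024.

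J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

E. Beyler, F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

C. Cai, Y. Jiao, G. Li. Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627, 2026.

F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*, 2022.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

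J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.

T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. Preprint, 2024.

G. Li, Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. *NeurIPS*, 2024.

G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*, 2025.

J. Liang, Z. Huang, Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. Preprint, 2025.

*Off-support geometry of few-step diffusion and flow matching.* arXiv:2612.43481.

K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

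J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021a.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021b.

J. Tang, Y. Yan. Adaptivity and convergence of probability flow ODEs in diffusion generative models. Preprint, 2025.

M. J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

Wang and Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# Appendix

The constants $C$ in Lemmas 1–6 do not depend on $C_0$, which is chosen large enough for all of them.

## A The Properties of the Schedule

**Lemma 1.** *The schedule (2) satisfies:*

*(a) $S\le C\int_\epsilon^R\sqrt{H(r)/r}\,\mathrm dr$.*

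*(b) $n\ge\max\{C_0,R/\epsilon,\kappa_*\}$, $J\le2\log_2n$, and $K\le2n$.*

*(c) $\bar h_j\le n^{-1/2}$, $\ \sum_j\bar h_j\kappa_j\le1/C_0$, and $\ \sum_j\bar\rho_j\bar h_j\kappa_j\le C\epsilon$.*

*Proof.* (a) If $r\le\rho_j/\sqrt2$, then $2r^2\le\rho_j^2\le r^2+s_j^2H(r)$. Hence $1/s_j\le\sqrt{H(r)}/r$. The numbers $1/s_j$ form a geometric sequence, so their sum over all such $j$ is at most $2\sqrt{H(r)}/r$.

For $j\le J$ the interval $[\rho_j/2,\rho_j/\sqrt2]$ lies in $[\epsilon,R]$. Therefore

$$a_j=\frac{\rho_j^{3/2}}{s_j}\le C\int_\epsilon^R\frac{\sqrt r}{s_j}\,\mathbf 1\{r\le\rho_j/\sqrt2\}\,\mathrm dr.$$

Summing over $j$ gives (a).

(b) We have $S^2\ge a_0^2\ge R/2$ and $\kappa_*=\sum_j a_j^2/\rho_j\le S^2/\epsilon$. These give the lower bounds on $n$. Next, $2^J=R\sqrt{\kappa_J}/\rho_J\le n^{3/2}$. Finally, $K\le n+(J+J_0)(\sqrt n+1)\le2n$ when $C_0$ is large.

(c) The first bound is immediate from (2). Also $\bar h_j\kappa_j\le Sa_j/(n\rho_j)$, and these terms sum to at most $S^2/(n\epsilon)\le1/C_0$. For $l\ge j$,

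$$a_j\rho_l/\rho_j=a_j^{1/3}a_l^{2/3}\,2^{-2(l-j)/3}\le(a_j+a_l)\,2^{-2(l-j)/3}.$$

Thus $\sum_ja_j\bar\rho_j/\rho_j\le CS$, and the last sum in (c) is at most $CS^2/n\le C\epsilon$. ∎

Lemmas 4–6 use the bound on $K$ only in the form $K\le n^3$. They therefore also hold for the refined grid of Theorem 2.

## B The Posterior and a Single Step

For $\kappa\ge\log2$, write $W\preceq\kappa$ if $\mathbb Ee^{|W|/C}\le e^\kappa$ for a universal $C$. By Jensen's inequality, it is equivalent to allow $e^{C\kappa}$ on the right. The relation is preserved by adding a bounded number of variables and by conditional expectation. It implies

$$\mathbb P\big(|W|>C(\kappa+t)\big)\le e^{-t},\qquad\|W\|_p\le C(\kappa+p).\tag{3}$$

In this section $x=X+\sigma Z$ and $U=(X-D_\sigma(x))/\sigma$. We write $\Sigma=\Sigma_\sigma(x)=\operatorname{Cov}(U\mid x)$. The variable $X'$ is a second draw from $\pi_\sigma^x$, independent of $X$ given $x$.

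**Lemma 2.** *For $\sigma\le R$, each of $|X-X'|^2/\sigma^2$, $|U|^2$, $\operatorname{tr}\Sigma$ and $\langle U,Z\rangle$ is $\preceq\kappa(\sigma)$. For every $\sigma$, $m(\sigma)\le C\rho(\sigma)^2$.*

*Proof.* Let $\iota=\log(\varphi_\sigma(x-X)/p_\sigma(x))$, and define $\iota'$ with $X'$ in place of $X$. Partition $\mathcal M$ into at most $e^{H(r)}$ cells of diameter at most $r$. For a cell $A$ of positive mass, Jensen's inequality gives

$$\frac1{p_\sigma(x)}\le\frac1{q_0(A)}\int\frac{q_0(\mathrm du'\mid A)}{\varphi_\sigma(x-u')}.$$

Since $\int\varphi_\sigma(x-u)^2/\varphi_\sigma(x-u')\,\mathrm dx=e^{|u-u'|^2/\sigma^2}$, we get $\mathbb E[e^\iota;X\in A]\le e^{r^2/\sigma^2}$. Summing over cells and optimizing $r$ yields $\mathbb Ee^\iota\le e^{\kappa}$. Also $\mathbb Ee^{-\iota}=1$. Hence $\iota,\iota'\preceq\kappa$.

Put $V=(X-X')/\sigma$. The law of $(X,X',x)$ is

$$q_0(\mathrm du)\,q_0(\mathrm du')\,\frac{\varphi_\sigma(x-u)\varphi_\sigma(x-u')}{p_\sigma(x)}\,\mathrm dx.$$

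We also have $\int\sqrt{\varphi_\sigma(x-u)\varphi_\sigma(x-u')}\,\mathrm dx=e^{-|u-u'|^2/(8\sigma^2)}$. Therefore

$$\mathbb E\exp\big(|V|^2/8-(\iota+\iota')/2\big)=1.$$

By Cauchy–Schwarz, $\mathbb Ee^{|V|^2/16}\le e^{\kappa/2}$. The identity $\iota-\iota'=\langle V,Z\rangle+|V|^2/2$ then gives $\langle V,Z\rangle\preceq\kappa$.

The remaining claims for $\sigma\le R$ follow from $U=\mathbb E[V\mid X,x]$ and $\operatorname{tr}\Sigma=\mathbb E[|U|^2\mid x]$. For $\sigma>R$, use $m(\sigma)\le R^2\le C\rho(\sigma)^2$. ∎

Now fix step $i$, with $\sigma=\sigma_i$ and $b=b_i$, and let $P_i$ be its Markov kernel. Define

$$\Theta=b\langle U,Z\rangle-\tfrac{b^2}2|U|^2+\log\det(I+b\Sigma),$$

$$\Lambda_i(x)=\mathbb E[e^\Theta\mid x],\qquad\ell_i(x)=-\mathbb E[\Theta\mid x],\qquad\delta_i=\mathbb E\ell_i.$$

**Lemma 3.** *(a) $\mathbb E[e^\Theta\mid X]=1$. For every bounded or nonnegative $F$,*

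$$\int\Lambda_i\,P_iF\,\mathrm dp_{\sigma_i}=\int F\,\mathrm dp_{\sigma_{i+1}}.$$

*(b) $\Lambda_i\ge e^{-\ell_i}$, and $0\le\ell_i\le\frac{b^2}2\big(\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma)^2\big)$.*

*(c) The sum of $\delta_i$ over the steps of block $j$ is at most $C\bar h_j\kappa_j$.*

*Proof.* (a) The map $T(x)=(x+bD_\sigma(x))/(1+b)$ has Jacobian $(I+b\Sigma)/(1+b)$. It is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\mathbb R^d$. Since $(T(x)-X)/\tilde\sigma_i=Z-bU$,

$$\varphi_{\tilde\sigma_i}(T(x)-X)\det\nabla T(x)=\varphi_\sigma(x-X)\,e^\Theta.$$

Integrating in $x$ proves the first claim. Integrating in $X$ shows that $T$ pushes $\Lambda_ip_\sigma$ forward to $p_{\tilde\sigma_i}$. The noise in (1) then takes $p_{\tilde\sigma_i}$ to $p_{\sigma_{i+1}}$.

(b) The first claim is Jensen's inequality. Since $Z+U$ is a function of $x$ and $\mathbb E[U\mid x]=0$, we have $\mathbb E[\langle U,Z\rangle\mid x]=-\operatorname{tr}\Sigma$. Thus

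$$\ell_i=\tfrac{b^2}2\operatorname{tr}\Sigma+\operatorname{tr}\big(b\Sigma-\log(I+b\Sigma)\big).$$

Now use $0\le t-\log(1+t)\le t^2/2$.

(c) Given $x$, take a further observation $\sqrt b\,U+\xi$ with independent standard Gaussian noise. The best linear estimator of $U$ from it has mean square error

$$\operatorname{tr}\Sigma-\operatorname{tr}\big(b\Sigma^2(I+b\Sigma)^{-1}\big).$$

The two observations together amount to one Gaussian observation of $X$ with precision $(1+b)/\sigma^2$. This precision is at most $\sigma_{i+1}^{-2}$, because $\eta\le1$. Hence

$$\mathbb E\operatorname{tr}\big(b\Sigma^2(I+b\Sigma)^{-1}\big)\le\frac{m(\sigma_i)-m(\sigma_{i+1})}{\sigma_i^2}.$$

Using $t-\log(1+t)\le t^2/(1+t)$, we obtain

$$\delta_i\le\frac{b^2m(\sigma_i)}{2\sigma_i^2}+b\,\frac{m(\sigma_i)-m(\sigma_{i+1})}{\sigma_i^2}.$$

In block $j$ we have $b\le3\bar h_j$ and $\sigma_i\ge s_j/2$. The differences telescope, so the sum is at most $C\bar h_jm(s_j)/s_j^2$. Lemma 2 finishes the proof. ∎

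## C The Localization of the Sampler

In this section the chain (1) starts at an arbitrary index $i_0$ from $x_{i_0}\sim p_{\sigma_{i_0}}$. For a large universal $C_1$, define

$$G_i=\big\{\operatorname{tr}\Sigma_{\sigma_l}(x_l)\le C_1(\kappa(\sigma_l)+\log n)\ \text{ for all }i_0\le l<i\big\},\qquad G=G_K.$$

**Lemma 4.** *We have $\mathbb P(G^c)\le n^{-8}$. For $F\ge0$ and $i\ge i_0$,*

$$\mathbb E[F(x_i);G_i]\le e^{\kappa(\sigma_i)+1}\int F\,\mathrm dp_{\sigma_i}.\tag{4}$$

*On the grid of Theorem 2, the factor $e^{\kappa(\sigma_i)+1}$ can also be replaced by $C$.*

*Proof.* Lemma 3(a,b) and induction give

$$\mathbb E\Big[\exp\Big(-\sum_{l=i_0}^{i-1}\ell_l(x_l)\Big)F(x_i)\Big]\le\int F\,\mathrm dp_{\sigma_i}.$$

On $G_i$, Lemmas 3(b) and 1 give

$$\sum_{l=i_0}^{i-1}\ell_l(x_l)\le C\sum_{l<i}h_l^2\kappa(\sigma_l)^2+Cn^{-1/2}\log^3n.$$

Since $\kappa(\sigma_l)\le\kappa(\sigma_i)$, the first term is at most $C\kappa(\sigma_i)/C_0$. For large $C_0$ the right side is at most $\kappa(\sigma_i)+1$, which proves (4). On the refined grid, $\sum_j\bar h_j\kappa_j^2\le\sum_j\kappa_j/\kappa_*\le1$, so the right side is also at most $C$.

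The condition defining $G$ cannot fail when $\sigma_i>R$, because then $\operatorname{tr}\Sigma\le1$. For $\sigma_i\le R$, Lemma 2 and (3) let us choose $C_1$, independently of $C_0$, so that it fails with $p_{\sigma_i}$-probability at most $e^{-\kappa(\sigma_i)-1}n^{-11}$. By (4), $\mathbb P(G_i\setminus G_{i+1})\le n^{-11}$. Sum over at most $n^3$ steps. ∎

Given the whole chain, draw $X_l\sim\pi_{\sigma_l}^{x_l}$ independently for each $l$.

**Lemma 5.** *Let step $i\ge i_0$ belong to block $j\ge0$, and let $p=2+2\kappa(\sigma_i)$. Then*

$$\big\|\,|\widehat X-X_i|\,\mathbf 1_G\big\|_p\le C\bar\rho_j.$$

*Proof.* Choose $r$ with $r^2+\sigma_i^2H(r)\le2\rho(\sigma_i)^2$. Take a partition of $\mathcal M$ at scale $r$, and pick one point in each cell. Define the seminorm

$$|y|_*=\max_{u\ne u'}\frac{|\langle y,u-u'\rangle|}{|u-u'|},$$

where $u,u'$ range over the chosen points. If there is only one point, set $|y|_*=0$. We have $|y|_*\le|y|$, with equality on differences of chosen points. Hence

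$$|v-v'|\le|v-v'|_*+4r\qquad\text{for all }v,v'\in\mathcal M.\tag{5}$$

A standard Gaussian satisfies $\mathbb Ee^{|Z|_*^2/4}\le\sqrt2\,e^{2H(r)}$. For $l\ge i$ we have $H(r)\le2\kappa(\sigma_l)$, so $|Z|_*^2\preceq\kappa(\sigma_l)$.

Consider the three variables

$$|x_l-X_l|_*,\qquad|x_l-D_{\sigma_l}(x_l)|_*,\qquad|X_l-D_{\sigma_l}(x_l)|.\tag{6}$$

If $x_l$ had law $p_{\sigma_l}$, their squares divided by $\sigma_l^2$ would be $\preceq\kappa(\sigma_l)$. This follows from the Gaussian bound, conditional Jensen, and Lemma 2, respectively. By (4), the same holds for the chain after multiplication by $\mathbf 1_G$. Since $p\le C\kappa(\sigma_l)$, (3) shows that each variable in (6), multiplied by $\mathbf 1_G$, has $L^p$ norm at most $C\rho(\sigma_l)$.

By (1),

$$x_K-x_i=-\sum_{l=i}^{K-1}\frac{b_l}{1+b_l}\big(x_l-D_{\sigma_l}(x_l)\big)+\zeta.$$

Here $\zeta$ is a centered isotropic Gaussian, with variance per coordinate at most $\sum_{l\ge i}2h_l\sigma_{l+1}^2\le\sigma_i^2$. Minkowski's inequality gives

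$$\big\|\,|x_K-x_i|_*\mathbf 1_G\big\|_p\le C\sum_{l\ge i}h_l\rho(\sigma_l)+C\rho(\sigma_i)\le C\bar\rho_j.$$

Finally, (5) gives

$$|\widehat X-X_i|\le|\widehat X-X_K|+|X_K-x_K|_*+|x_K-x_i|_*+|x_i-X_i|_*+4r.$$

Each term on the right has $L^p$ norm at most $C\bar\rho_j$ on $G$. ∎

## D The Proofs of the Convergence Guarantees

Fix a 1-Lipschitz function $f$ with $f(0)=0$. Let $g_i(x)$ be the expectation of $f(\widehat X)$ when the chain starts from $x_i=x$. Since $\widehat X$ lies in the convex hull of $\mathcal M$, we have $|g_i|\le R$. Put

$$E_i=\int g_i\,\mathrm dp_{\sigma_i}-\int g_{i+1}\,\mathrm dp_{\sigma_{i+1}}.$$

**Lemma 6.** *If step $i$ belongs to block $j$, then $|E_i|\le C\bar\rho_j(\delta_i+\bar h_j^2\kappa_j)$.*

*Proof.* Use the notation of Lemma 3, and write $\kappa=\kappa(\sigma_i)$. Let $\omega=e^\Theta-1-\Theta\ge0$. Then

$$\mathbb E\omega=\delta_i,\qquad1-\Lambda_i=\ell_i-\mathbb E[\omega\mid x],\qquad\mathbb E|1-\Lambda_i|\le2\delta_i.$$

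Since $g_i=P_ig_{i+1}$, Lemma 3(a) gives $E_i=\mathbb E[(1-\Lambda_i)g_i]$. If $j<0$, it follows that $|E_i|\le2R\delta_i\le C\bar\rho_j\delta_i$. From now on assume $j\ge0$.

*Two preliminary bounds.* We have $|\Theta|\le bW$, where $W=|\langle U,Z\rangle|+|U|^2+\operatorname{tr}\Sigma\preceq\kappa$. By Lemma 1(c), both $b$ and $b\kappa$ are small when $C_0$ is large. Jensen's inequality then gives $\mathbb Ee^{4bW}\le C$. Using $\omega\le\Theta^2e^{|\Theta|}$, Cauchy–Schwarz, (3) and Lemma 3(b), we obtain

$$\|\omega\|_2+\|1-\Lambda_i\|_2\le Cb^2\kappa^2.\tag{7}$$

Next, suppose $\|Y\|_p\le A$ with $p=2+2\kappa$. Then $\mathbb E[Y^2;|Y|>eA]\le A^2e^{-2\kappa}$. For either weight $w=\omega$ or $w=|1-\Lambda_i|$, it follows that

$$\mathbb E[w|Y|]\le eA\,\mathbb Ew+Ae^{-\kappa}\|w\|_2\le CA(\delta_i+b^2\kappa).\tag{8}$$

Let $\bar f(x)=\mathbb E[f(X)\mid x]$, and split

$$E_i=\mathbb E[(1-\Lambda_i)(g_i-\bar f)]+\mathbb E[(1-\Lambda_i)\bar f].$$

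*The first term.* Start the chain at $i_0=i$. Then

$$|g_i-\bar f|(x_i)\le\mathbb E\big[|\widehat X-X_i|\mathbf 1_G\mid x_i\big]+R\,\mathbb P(G^c\mid x_i).$$

By Lemma 5 and (8), the first summand contributes at most $C\bar\rho_j(\delta_i+b^2\kappa)$. By Lemma 4 and (7), the second contributes at most $Cb^2\kappa^2Rn^{-4}$. This is at most $Cb^2\kappa\bar\rho_j$, because $\kappa\le n$ and $R\le n\epsilon\le n\bar\rho_j$.

*The second term.* Put $F=f(X)-\bar f(x)$. Since $\mathbb E[e^\Theta\mid X]=1$,

$$\mathbb E[(1-\Lambda_i)\bar f]=\mathbb E[e^\Theta f(X)]-\mathbb E[e^\Theta\bar f(x)]=\mathbb E[e^\Theta F].$$

Write $e^\Theta=1+\Theta+\omega$. The constant and the log-determinant contribute nothing, because $\mathbb E[F\mid x]=0$. Thus

$$\mathbb E[e^\Theta F]=\mathbb E[\omega F]-\tfrac{b^2}2\mathbb E[F|U|^2]+b\,\mathbb E[F\langle U,Z\rangle].\tag{9}$$

The last term vanishes. To see this, fix $X$ and integrate by parts in $Z$. The functions involved are smooth and bounded, with bounded derivatives, so

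$$\mathbb E[F\langle U,Z\rangle]=\mathbb E[\operatorname{div}_Z(FU)]=-\mathbb E[F\operatorname{tr}\Sigma(x)]-\sigma\,\mathbb E\langle\nabla\bar f(x),U\rangle.$$

Both expectations are zero, because $F$ and $U$ have mean zero given $x$.

Finally, $|F|\le\mathbb E[|X-X'|\mid X,x]$, so $\|F\|_p\le C\rho_j$ by Lemma 2. By (8), the first term of (9) is at most $C\rho_j(\delta_i+b^2\kappa)$ in absolute value. By Cauchy–Schwarz, the second is at most $Cb^2\rho_j\kappa$. Since $b\le3\bar h_j$ and $\kappa\le4\kappa_j$, the lemma follows. ∎

**Proof of Theorem 1.** By Lemmas 6, 3(c) and 1(c),

$$\sum_i|E_i|\le C\sum_j\bar\rho_j\bar h_j\kappa_j\le C\epsilon.$$

By convexity, $\mathrm{TV}(\mathcal N(0,\sigma_0^2I),p_{\sigma_0})\le R/\sigma_0\le1/n$. Replacing one initial law by the other changes the mean of $g_0$ by at most $2R/n\le2\epsilon$. At the other end of the grid,

$$\Big|\int g_K\,\mathrm dp_{\sigma_K}-\mathbb Ef(X)\Big|\le\sqrt{m(s_J)}\le C\rho_J\le C\epsilon.$$

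Telescoping and taking the supremum over $f$ gives $W_1(\widehat q,q_0)\le C\epsilon$. The bound on $K$ follows from Lemma 1(a,b). ∎

**Proof of Corollary 1.** A subset of $\mathbb R^d$ of diameter $L\ge r$ splits into at most $(5L/r)^d$ sets of diameter at most $r$. This justifies $k=2d$. In case (1), the entropy integral is at most $C\sqrt{kR}$.

In case (2), enlarge the cells of the underlying set by $r_0$, and subdivide them when $r<4r_0$. This gives the profile

$$k\log(2eR/r)+d\log(20r_0/r)\,\mathbf 1\{r<4r_0\},$$

whose entropy integral is at most $C(\sqrt{kR}+\sqrt{dr_0})$.

In case (3), the squared integral is at most $C_\nu R$, $R\log^2(R/\epsilon)$ or $C_\nu R(R/\epsilon)^{\nu-1}$, respectively.

In each case, solve for $\epsilon$. If the resulting $\epsilon$ exceeds $R/5$, use the trivial bound $W_1\le R$. ∎

**Proof of Theorem 2.** At a cost of $2\epsilon$, start all chains from $p_{\sigma_0}$. Let $\mathbb P$ be the path law with the accurate score. Let $\mathbb Q$ be the path law that uses $\widehat D_i$ at step $i$ on $G_i$, and $D_{\sigma_i}$ otherwise. The learned chain and $\mathbb Q$ agree on $G$. Unmarked expectations are under $\mathbb P$.

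At step $i$, the two Gaussian kernels have a common variance of at least $c\eta^2h_i\sigma_i^2$. Their means differ by at most $2h_i|\widehat D_i-D_{\sigma_i}|\mathbf 1_{G_i}$. By the chain rule and the last claim of Lemma 4, the KL divergence from $\mathbb P$ to $\mathbb Q$ up to the end of block $j$ is at most $Ce_j^2$.

For $0\le j\le J$, let $\mathcal F_j$ be the history down to level $s_j$, and let $Y_j^2$ be the density $\mathrm d\mathbb Q/\mathrm d\mathbb P$ on $\mathcal F_j$. The squared Hellinger distance is at most the KL divergence. Hence both $\mathbb E(Y_j-1)^2$ and $\mathbb E(Y_{j+1}-1)^2$ are at most $Ce_j^2$. For bounded $u\ge0$,

$$\mathbb E[Y_j^2u]\le2\,\mathbb Eu+2\|u\|_\infty\,\mathbb E(Y_j-1)^2.\tag{10}$$

Apply (10) with $j=J$, first to $\mathbf 1_{G^c}$ and then to $|\widehat D_K-D_{\sigma_K}|(x_K)$. Together with Lemma 4, this shows that the mean of $f$ under the learned sampler is within $C(\epsilon+\sigma_K\epsilon_K+Re_*^2)$ of $\mathbb E_{\mathbb Q}\Phi$, where $\Phi=f(D_{\sigma_K}(x_K))$. The proof of Theorem 1 gives $|\mathbb E\Phi-\mathbb Ef(X)|\le C\epsilon$.

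It remains to bound $\mathbb E_{\mathbb Q}\Phi-\mathbb E\Phi$. Pinsker's inequality bounds it by $CRe_*$. This proves the first alternative when $e_*\le1$, and that alternative is trivial otherwise.

For the second alternative, let $\Phi_j$ be the value of $f$ at the denoised iterate of level $s_j$. Then

$$\begin{aligned}\mathbb E_{\mathbb Q}\Phi-\mathbb E\Phi={}&\mathbb E[(Y_J-1)^2\Phi]+2\,\mathbb E[(Y_0-1)\Phi]\\&+2\sum_{j=0}^{J-1}\mathbb E[(Y_{j+1}-Y_j)\Phi_j]+2\sum_{j=0}^{J-1}\mathbb E[(Y_{j+1}-Y_j)(\Phi-\Phi_j)].\end{aligned}$$

The first two terms are at most $CRe_*^2$ and $CRe_0\le C\bar\rho_0e_0$ in absolute value. Since $(Y_j)$ is a supermartingale and $\Phi_j$ is $\mathcal F_j$-measurable, the third is at most

$$2R(1-\mathbb EY_J)=R\,\mathbb E(Y_J-1)^2\le CRe_*^2.$$

For the fourth, let $u_j=\mathbb E[(Y_{j+1}/Y_j-1)^2\mid\mathcal F_j]\in[0,2]$. Its mean is at most the conditional KL divergence of block $j$, and hence at most $Ce_j^2$. By (10),

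$$\|Y_{j+1}-Y_j\|_2^2=\mathbb E[Y_j^2u_j]\le Ce_j^2.$$

Lemmas 4 and 5, with Jensen's inequality in the posterior draw, give $\|\Phi-\Phi_j\|_2\le C\bar\rho_j$. Cauchy–Schwarz completes the proof. ∎

## E The Proof of the Lower Bounds

**Proof of Theorem 3(1).** Let $A$ be a large constant. Let $c_1>0$ be small in terms of $A$, and put $\lambda=(K+1)/c_1$.

*The data.* For $a\in[\lambda/2,\lambda]$, let $N=\lfloor e^a\rfloor$, and let $v_1,\dots,v_N$ be orthonormal. Give each point $rv_l$ a mass equal to $e^{-a}$ times the mass of the origin. Then $\mathbb E|X|\ge r/3$. We will find $a$ for which $\mathbb E|\widehat X|\le r/12$. The test function $|\cdot|$ then proves the claim.

Let $w_i$ be the posterior mass of $rv_1$ at $x_i$, and let $y_i$ be its log-odds against the origin. Thus $w_i\le\min\{1,e^{y_i}\}$. By symmetry, $\mathbb E|\widehat X|^2=r^2N\,\mathbb Ew_K^2$.

Put $t_i=r^2/\sigma_i^2$, $t_{-1}=0$ and $\Delta_i=t_i-t_{i-1}$. For $\eta=1$, the initialization and (1) give

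$$y_i=y_{i-1}+(w_{i-1}-\tfrac12)\Delta_i+\sqrt{\Delta_i}\,\zeta_i\quad(0\le i\le K),\qquad y_{-1}=-a,\quad w_{-1}=0,$$

with independent standard Gaussians $\zeta_i$.

*A change of measure.* Let $V(y)=\exp(y-2e^y)$ when $e^y\le1/2$, and $V(y)=1/(2e)$ otherwise. Then $\log V$ is concave with derivative $\theta(y)=(1-2e^y)_+$, and

$$\min\{1,e^y\}/(2e)\le V(y)\le e^y.$$

Let $\mathbb Q$ give $\zeta_i$ the conditional mean $\theta(y_{i-1})\sqrt{\Delta_i}$. With $\theta=\theta(y_{i-1})$, the $i$-th factor of $\mathrm d\mathbb P/\mathrm d\mathbb Q$ is

$$\exp\big(-\theta(y_i-y_{i-1})+\theta\Delta_i(w_{i-1}-\tfrac12+\tfrac\theta2)\big).$$

The second term in the exponent is nonpositive, because $w_{i-1}\le e^{y_{i-1}}$. Consequently

$$N\,\mathbb Ew_K^2\le2e\,\mathbb E_{\mathbb Q}\Big[\min\{1,e^{y_K}\}\prod_{i=0}^K\gamma_i\Big],\qquad\gamma_i=\frac{V(y_i)}{V(y_{i-1})}\,e^{-\theta(y_{i-1})\cdot(y_i-y_{i-1})}.\tag{11}$$

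Concavity gives $\gamma_i\le1$. If $y_{i-1}\le-A$ and $y_i\ge A$, then $\gamma_i\le e^{-A/2}$, since $\theta(y_{i-1})\ge1/2$ and $\theta$ vanishes on $[0,A]$.

Let $\mathcal E$ be the event that such a jump occurs or that $y_K\le-A$. The expectation on the right of (11) is at most $e^{-A/2}+\mathbb Q(\mathcal E^c)$.

*The event $\mathcal E$ is likely for some $a$.* Draw $a$ uniformly from $[\lambda/2,\lambda]$. Let $\zeta_i'$ be the centered noises under $\mathbb Q$, and put

$$M_i=\sum_{l\le i}\sqrt{\Delta_l}\,\zeta_l',\qquad z_i=-a+t_i/2+M_i,\qquad z_{-1}=-a.$$

Each $z_i$ has density at most $2/\lambda$. Whenever $y_{i-1}\le-A$,

$$0\le(z_i-z_{i-1})-(y_i-y_{i-1})\le2\Delta_ie^{y_{i-1}}.\tag{12}$$

Let $i_*$ be the first index with $t_i>8\lambda$, or $K+1$ if there is none. Consider three conditions:

- (i) $|z_i|>A+1$ for all $0\le i<i_*$.
- (ii) $\sum_{0\le i<i_*}2\Delta_ie^{z_{i-1}}\mathbf 1\{z_{i-1}\le0\}\le1$.
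- (iii) If $i_*\le K$, then $M_{i_*}\ge-t_{i_*}/8$.

Condition (i) fails with probability at most $4(A+1)c_1$. By Chebyshev's inequality, (iii) fails with probability at most $8/\lambda$. The term $i=0$ in (ii) is at most $16\lambda e^{-\lambda/2}\le1/2$. So (ii) fails with probability at most

$$\begin{aligned}\sum_{1\le i<i_*}\mathbb E\min\big\{1,\,4\Delta_ie^{z_{i-1}}\mathbf 1\{z_{i-1}\le0\}\big\}&\le\frac2\lambda\sum_{1\le i<i_*}\big(1+\log(1+4\Delta_i)\big)\\&\le2c_1\big(1+\log(1+32/c_1)\big).\end{aligned}$$

The last step uses concavity and $\sum_{i<i_*}\Delta_i\le8\lambda$. All three failure probabilities tend to zero with $c_1$.

Suppose (i)–(iii) hold. By (12) and induction, $z_i-1\le y_i\le z_i$ for $i<i_*$, up to and including the first index with $z_i>0$. If there is such an index, then $y$ jumps over $[-A,A]$ at it.

Otherwise $y_i<-A$ for all $i<i_*$. If $i_*=K+1$, this already gives $\mathcal E$. If $i_*\le K$, then (12), (iii) and $2e^{-A}\le1/8$ give

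$$y_{i_*}\ge-\lambda+\tfrac12t_{i_*}-\tfrac18t_{i_*}-1-\tfrac18t_{i_*}\ge\lambda-1\ge A,$$

which is again a jump. So $\mathcal E$ holds in every case.

Choose $A$, and then $c_1$, so that the average over $a$ of $e^{-A/2}+\mathbb Q(\mathcal E^c)$ is at most $10^{-3}$. For some $a$, (11) gives $\mathbb E|\widehat X|^2\le2e\cdot10^{-3}r^2<(r/12)^2$. ∎

**Proof of Theorem 3(2).** First take $q_0=\mathcal N(0,1)$, so that $D_\sigma(x)=x/(1+\sigma^2)$. Regard the final denoising as a step with $\sigma_{K+1}=\tilde\sigma_K=0$. The iterates are centered Gaussians. The variance deficit $u_i=1+\sigma_i^2-\operatorname{Var}x_i$ satisfies $u_0=1$ and

$$u_{i+1}=\Big(\frac{1+\sigma_i\tilde\sigma_i}{1+\sigma_i^2}\Big)^2u_i+\frac{(\sigma_i-\tilde\sigma_i)^2}{1+\sigma_i^2}.$$

Since $\sigma_{i+1}^2/\sigma_i\le\tilde\sigma_i\le\sigma_{i+1}$,

$$u_{K+1}\ge\frac1{(1+\sigma_0^2)^2}+\sum_{i=0}^K\frac{(\sigma_i-\sigma_{i+1})^2}{(1+\sigma_i^2)(1+\sigma_{i+1}^2)^2}.$$

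If $\sigma_0\le1$, this is at least $1/4$. Otherwise, each term with $\sigma_{i+1}<1$ is at least $(\min\{\sigma_i,1\}-\sigma_{i+1})^2/8$. Cauchy–Schwarz then gives $u_{K+1}\ge1/(8(K+1))$. In both cases $\mathbb E|X|-\mathbb E|\widehat X|\ge c/K$.

Now condition $q_0$ on $[-L,L]$, with $L^2=C\log K$. Restricting a Gaussian to an interval does not increase its variance. The new denoisers therefore have derivative in $[0,1]$, and the new steps are 1-Lipschitz.

Along the Gaussian chain, the untruncated posterior has variance at most $1$, and its mean $\mu$ is a centered Gaussian of variance at most $1$. The two denoisers differ by at most $Ce^{-L^2/8}$ when $|\mu|\le L/2$, and by at most $|\mu|+L$ always. With shared noise, the two outputs thus differ by at most $CKLe^{-L^2/8}$ in mean. The two targets differ in $W_1$ by no more than this.

For large $C$, these errors are a small fraction of $c/K$. Rescaling by $R/(2L)$ proves the claim. ∎
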